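# NEARLY LINEAR TIME ALGORITHMS FOR NEAR-OPTIMAL POWER-OF-TWO POLICIES IN PRODUCTION/DISTRIBUTION NETWORKS WITH SUBMODULAR SETUP COSTS

Claude

*Autonomous unpublished manuscript*

We study lot sizing under constant demand in an arbitrary acyclic network with $N$ products and $A$ arcs. Echelon holding costs are nonnegative, and the joint setup cost is any monotone submodular function, given by a value oracle. Federgruen and Zheng compute optimal power-of-two policies for this model, but their time bound grows with the number of routes, which can be exponential in $N$. We give a randomized algorithm that, with high probability, finds the classical lower bound and attains the classical 2% guarantee, each up to a factor $1+\varepsilon$. It uses $\tilde O(N/\varepsilon)$ oracle calls and $\tilde O((N+A)/\varepsilon^2)$ other real-number operations, whatever the depth of the network and the magnitude of the data. In particular, a 98%-effective policy can be found with nearly linear effort. With $\varepsilon^2$ in place of $\varepsilon$ in these bounds, we come within $1+\varepsilon$ of the best power-of-two policy for a prescribed base period. Any constant performance ratio requires $\Omega(N)$ oracle calls. For separable and family setup costs, the algorithms can be made deterministic.

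---

Maxwell and Muckstadt (1985) and Roundy (1985, 1986) established power-of-two policies as a basic tool for multistage lot sizing. Queyranne (1985) and Federgruen, Queyranne and Zheng (1992) carried the theory over to acyclic networks with monotone submodular setup costs. In this model the value $c_*$ of a continuous relaxation bounds the cost of every feasible policy from below, and some power-of-two policy costs at most $c_*/(\sqrt2\ln 2)\approx1.0201c_*$.

Federgruen and Zheng (1995) showed how to compute these objects by polymatroidal maximum flows. They need $O(RN^3d)$ operations when the base period is prescribed, and $O(RN^4d)$ for the relaxation and the 2% guarantee. Here $R$ is the number of routes, and $d$ is the time for a submodular minimization involving the setup costs. The factor $R$ can be prohibitive: $N/2$ layers of two products, with consecutive layers fully connected, have fewer than $2N$ arcs and at least $2^{N/2}$ routes. Faster flow algorithms (Chen et al. 2022) do not remove this factor, because the flow network has a node for every route. Fast exact methods are known for special topologies; see Muckstadt and Roundy (1993).

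Routes can be avoided by Queyranne's reduction to at most $2N-1$ submodular minimizations. Each evaluation of the function to be minimized takes one oracle call and one pass through the network. With the recent method of Ene and Nguyen (2026), a single minimization takes $\tilde O(N^2)$ calls and $\tilde O(N^2(N+A))$ other operations. The approximate method of Axelrod, Liu and Sidford (2020) needs $\tilde O(N/\varepsilon^2)$ evaluations, and hence $\tilde O(N(N+A)/\varepsilon^2)$ operations when applied here. Its error is proportional to the range of the function. Chan and Ma (2025) analyze a Frank–Wolfe method for a related decomposition problem, with bounds that depend on the smallest marginal costs. We know of no earlier method that attains the 2% guarantee in nearly linear time on all acyclic networks, even for separable setup costs.

This paper provides such a method. Our main result, Theorem 3, is summarized below. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$ and the logarithm of the reciprocal failure probability.

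| Output, with high probability | Oracle calls | Other operations |
|---|---|---|
| $c_*$ within a factor $1+\varepsilon$ | $\tilde O(N/\varepsilon)$ | $\tilde O((N+A)/\varepsilon^2)$ |
| Power-of-two policy of cost at most $(1+\varepsilon)c_*/(\sqrt2\ln2)$ | $\tilde O(N/\varepsilon)$ | $\tilde O((N+A)/\varepsilon^2)$ |
| Power-of-two policy within $1+\varepsilon$ of the best one for a prescribed base period | $\tilde O(N/\varepsilon^2)$ | $\tilde O((N+A)/\varepsilon^4)$ |

With $\varepsilon=1/4000$, the second line gives a policy of cost at most $c_*/0.98$. The price of the speedup is the factor $1+\varepsilon$ and, for general setup costs, randomization. We do not accelerate the exact problem, which contains general submodular minimization. Our bounds are asymptotic, and we have not tuned their constants.

The method has three components, each of which builds on a known idea.

1. The holding cost of each route is divided among its products in proportion to multiplicatively updated weights. The update resembles proportional response (see Birnbaum, Devanur and Xiao 2011), and its analysis is the telescoping argument of Cover (1991). Only $O(\varepsilon^{-1}\log N)$ divisions are needed.
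2. Between divisions, the reorder intervals respond to randomly sampled charges. This combines randomized fictitious play (Grigoriadis and Khachiyan 1995), logarithmic regret bounds for following the leader (Hazan, Agarwal and Kale 2007), and sampling by binary search (Chakrabarty et al. 2017).
3. Each division is computed without listing routes. We approximate $1/z$ by a sum of exponentials (see Beylkin and Monzón 2010), which factors along paths. A localization argument then removes all dependence on the range of the data.

Section 1 contains the model and two preliminary lemmas. The algorithms are presented and proved correct in Section 2. Section 3 derives their complexity and the lower bound, and Section 4 treats special cost structures.

## 1. THE MODEL

We follow the notation of Federgruen and Zheng (1995). The network $(N,A)$ is acyclic, and the same letters denote cardinalities, with $N\ge2$. For $(i,j)\in A$, each unit of $j$ consumes $\lambda_{ij}>0$ units of $i$. Product $i$ has external demand rate $d_i'\ge0$ and holding cost rate $h_i'$. Its echelon rate $h_i=h_i'-\sum_{(j,i)\in A}\lambda_{ji}h_j'$ is nonnegative. There are no lead times or shortages.

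Replenishing a set $S$ costs $K(S)$. The function $K$ is monotone and submodular, with $K(\emptyset)=0$ and $K_i:=K(\{i\})>0$. Let

$$\mathbf K=\Big\{k\ge0:\ \sum_{i\in S}k_i\le K(S)\text{ for all }S\subseteq N\Big\}.$$

A *route* is a directed path $r=(i_1,\dots,i_m)$, $m\ge1$. Its weight is

$$H_r=\tfrac12h_{i_1}\lambda_{i_1i_2}\cdots\lambda_{i_{m-1}i_m}d'_{i_m},$$

which is zero unless $i_m$ has external demand. Let $G(S)$ be the total weight of the routes that meet $S$. This function is monotone and submodular. With the total demand rates $D_i=d_i'+\sum_{(i,j)\in A}\lambda_{ij}D_j$, splitting routes at $i$ gives

$$G_i:=G(\{i\})=\tfrac12h_i'D_i.$$

We assume $G_i>0$ for all $i$; that is, every product is needed and is costly to hold.

For a vector $t>0$ of reorder intervals, define

$$c(t)=F(t)+H(t),\qquad F(t)=\max_{k\in\mathbf K}\sum_i\frac{k_i}{t_i},\qquad H(t)=\sum_rH_r\max_{i\in r}t_i.$$

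A *power-of-two policy with base period $b$* has every $t_i$ in $\{2^mb:m\text{ integer}\}$, and its long-run average setup and holding cost is $c(t)$. With $T_L$ a prescribed base period, the two problems of interest are the following.

**Problem P**

$$c^*=\min\{c(t):\ t\text{ is a power-of-two policy with base period }T_L\}.$$

**Problem RP**

$$c_*=\min_{t>0}c(t).$$

Federgruen, Queyranne and Zheng proved that no feasible policy has long-run average cost below $c_*$.

Given $t$, list the products by nondecreasing $t_i$, with ties broken by index. The *greedy vector* $k$ assigns to each product its marginal setup cost with respect to the products before it. This vector lies in $\mathbf K$ and attains $F(t)$ (Edmonds 1970). Thus $F(t)$ can be evaluated with $N$ oracle calls.

We count arithmetic operations, comparisons, floors, exponentials, logarithms and uniform random draws as single operations on real numbers. Oracle calls are counted separately. Every set that we submit is a singleton or an initial segment of a sorted list, and is passed by a pointer. Throughout, $0<\varepsilon\le1/10$.

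For $\theta>0$, let

$$L_\theta(t)=\{i:t_i\le\theta\},\qquad\psi_\theta(S)=K(S)/\theta+\theta G(N\setminus S),\qquad\varphi(\theta)=\min_S\psi_\theta(S).$$

The first lemma is a threshold form of the known characterization of **RP**. Its proof is the standard lattice argument (Topkis 1978).

**Lemma 1.** *The minimum in* **RP** *is attained, and*

$$c(t)=\int_0^\infty\psi_\theta(L_\theta(t))\frac{d\theta}\theta,\qquad c_*=\int_0^\infty\varphi(\theta)\frac{d\theta}\theta.\tag1$$

*If $t$ is a power-of-two policy with base period $b$, and $\theta_m=2^{m+1/2}b$, then*

$$c(t)=\frac1{\sqrt2}\sum_m\psi_{\theta_m}(L_{\theta_m}(t)).\tag2$$

**Proof.** The greedy vector satisfies $K(L_\theta(t))=\sum_{t_i\le\theta}k_i$, so $\int K(L_\theta(t))\theta^{-2}d\theta=F(t)$. Route $r$ meets $N\setminus L_\theta(t)$ exactly when $\theta<\max_{i\in r}t_i$, so $\int G(N\setminus L_\theta(t))\,d\theta=H(t)$. This proves the first identity. Integrating separately over the intervals $[2^mb,2^{m+1}b)$ gives (2).

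For $\theta\le\theta'$, monotonicity and submodularity of $K$ and $G$ give

$$\psi_\theta(S\cap S')+\psi_{\theta'}(S\cup S')\le\psi_\theta(S)+\psi_{\theta'}(S').$$

Hence $\psi_\theta$ has a smallest minimizer $S(\theta)$, and $S(\theta)$ grows with $\theta$. It is empty for small $\theta$ and equals $N$ for large $\theta$. The vector $t_i=\inf\{\theta:i\in S(\theta)\}$ therefore minimizes the integrand for all but finitely many $\theta$. ∎

**Definition 1.** Let $C=\max_i(K_iG_i)^{1/2}$ and $t_i^0=C/G_i$. For $\Lambda\ge1$, let

$$X(\Lambda)=\{t:\ t_i^0/\Lambda\le t_i\le\Lambda t_i^0\text{ for all }i\}.$$

**Lemma 2.** *We have $2C\le c_*\le c(t^0)\le2NC$. Moreover, some $t^\circ\in X(N/\varepsilon)$ satisfies $c(t^\circ)\le(1+\varepsilon)c_*$.*

**Proof.** The first claim follows from

$$\max_i(K_i/t_i+G_it_i)\le c(t)\le\sum_i(K_i/t_i+G_it_i).$$

For the second, let $x=N/\varepsilon$ and let $t^\circ$ be the projection of an optimal $t$ onto $X(x)$. Then $1/t_i^\circ\le1/t_i+G_i/(xC)$ and $t_i^\circ\le t_i+C/(xG_i)$. Each of $F$ and $H$ thus rises by at most $NC/x=\varepsilon C\le\varepsilon c_*/2$. ∎

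## 2. A GENERAL SOLUTION METHOD

We first replace $H$ by a short sequence of linear functions. Products and powers of vectors are taken componentwise. We write $\pi(S)=\sum_{i\in S}\pi_i$ and

$$T=\lceil\varepsilon^{-1}\ln N\rceil,$$

so that $N^{1/T}\le e^\varepsilon$.

**Definition 2.** The *proportional allocation* for weights $\pi>0$ is the vector $a(\pi)$ with

$$a_i(\pi)=\sum_{r\ni i}H_r\frac{\pi_i}{\pi(r)}.$$

Given $\varepsilon$ and $\Lambda\ge N/\varepsilon$, a vector $v$ is *admissible for $\pi$* if

$$v\ge a(\pi)\quad\text{and}\quad v\cdot t\le(1+\varepsilon)H(t)+\varepsilon C\ \text{ for all }t\in X(\Lambda).$$

Section 3 shows how to compute admissible vectors. By Lemma 2, every admissible $v$ and every $k\in\mathbf K$ satisfy

$$\sum_i\frac{k_i}{t_i^\circ}+v\cdot t^\circ\le(1+\varepsilon)^2c_*+\varepsilon C\le(1+3\varepsilon)c_*.\tag3$$

**Lemma 3.** *Let $t^1,\dots,t^T$ be any positive vectors. Put $\pi^1=(1,\dots,1)$, $\pi^{\sigma+1}=\pi^\sigma t^\sigma$ and $\bar t=(\pi^{T+1})^{1/T}$. Then*

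$$H(\bar t)\le\frac{e^\varepsilon}T\sum_{\sigma=1}^Ta(\pi^\sigma)\cdot t^\sigma,\qquad F(\bar t)\le\frac1T\sum_{\sigma=1}^TF(t^\sigma).$$

*The first inequality remains valid if the routes are replaced by any nonnegatively weighted collection of nonempty subsets of $N$.*

**Proof.** We have $a(\pi^\sigma)\cdot t^\sigma=\sum_rH_r\,\pi^{\sigma+1}(r)/\pi^\sigma(r)$. By the inequality of arithmetic and geometric means,

$$\frac1T\sum_\sigma\frac{\pi^{\sigma+1}(r)}{\pi^\sigma(r)}\ge\Big(\frac{\pi^{T+1}(r)}{|r|}\Big)^{1/T}\ge e^{-\varepsilon}\max_{i\in r}\bar t_i.$$

This proves the first claim. The second follows from $1/\bar t_i\le T^{-1}\sum_\sigma1/t_i^\sigma$. ∎

It remains to choose the $t^\sigma$ so that, on average, they do well against the linearized costs

$$c_v(t)=F(t)+v\cdot t.$$

Each product keeps a setup account $p_i$ and a holding account $q_i$, and uses the economic order interval $t_i=(p_i/q_i)^{1/2}$. The accounts are charged at random on an artificial clock. They are carried over from each phase to the next.

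The procedure takes an incumbent $\hat t$ and a number $\hat U\ge c(\hat t)$. Its parameters are

$$x=N/\varepsilon,\qquad\Lambda=x^4,\qquad\Theta=5x\ln x,\qquad\tau=\Theta/(T\hat U),\qquad n=\lceil2\Theta\rceil+T.$$

Let $[t_i]$ denote the largest integer power of two not exceeding $t_i$.

**Procedure IMPROVE($\varepsilon$)**

*STEP 0.* Set $p_i:=t_i^0/(2x)$, $q_i:=1/(2xt_i^0)$ and $\pi_i:=1$ for all $i$. Set $\sigma:=1$.

*STEP 1.* Compute a vector $v=v^\sigma$ that is admissible for $\pi$. Set $\tau':=\tau$.

*STEP 2.* If $n$ draws have already been made, stop and return $(\hat t,\hat U)$. Otherwise make a *draw*, as follows. Let $t=(p/q)^{1/2}$, let $k$ be its greedy vector, and put

$$W=\sum_ik_i/[t_i]+v\cdot t,\qquad\Delta=\min\{1/W,\tau'\}.$$

Select at most one of the following $2N$ *charges*:

- with probability $\Delta k_i/t_i$, set $p_i:=p_i+t_i$;
- with probability $\Delta v_it_i$, set $q_i:=q_i+1/t_i$.

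Set $\tau':=\tau'-\Delta$. If $\tau'>0$, repeat Step 2.

*STEP 3.* Let $t^\sigma$ be the average of the vectors $t$ used in the draws of this phase, with weights $\Delta/\tau$. Set $\pi:=\pi t^\sigma$. If $\sigma<T$, increase $\sigma$ by one and go to Step 1.

*STEP 4.* Set $\bar t:=\pi^{1/T}$ and $\bar U:=F(\bar t)+e^\varepsilon T^{-1}\sum_\sigma v^\sigma\cdot t^\sigma$. Return $(\bar t,\bar U)$ if $\bar U<\hat U$, and $(\hat t,\hat U)$ otherwise.

Since $c_v(t)\le W\le2c_v(t)$, the probabilities in Step 2 sum to at most one. We shall see that a draw can be made without computing $k$.

**Lemma 4.** *All vectors $t$, $t^\sigma$ and $\bar t$ generated by* **IMPROVE** *lie in $X(\Lambda)$. The returned pair $(t',U')$ always satisfies $c(t')\le U'$, and*

$$E\,U'\le(1+5\varepsilon)c_*+2\varepsilon\hat U.$$

**Proof.** Lemma 3 and $v^\sigma\ge a(\pi^\sigma)$ give $c(\bar t)\le\bar U$. Hence $c(t')\le U'$.

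Let $z_i=2(p_iq_i)^{1/2}$. Initially $z_i=1/x$, and at all times $p_i=z_it_i/2$ and $q_i=z_i/(2t_i)$. Either kind of charge to $i$ therefore replaces $z_i=z$ by

$$z'=(z^2+2z)^{1/2}\le z+1,$$

and multiplies or divides $t_i$ by $z'/z$. Since $x\ge20$ and $T\le x+1$, we have $n\le2x^2$. Thus $xz_i\le1+nx\le\Lambda$ throughout. It follows that

$$\text{the total variation of }\ln t_i\text{ during the procedure is at most }\ln\Lambda.\tag4$$

The procedure starts at $t^0$, so every $t$ lies in $X(\Lambda)$. The same holds for arithmetic and geometric averages of these vectors.

Next, observe that

$$z'-z=1-\frac1{z+1+z'}\ge1-\frac1{z+1},\qquad\ln\frac{z'}z=\frac12\ln\Big(1+\frac2z\Big)\ge\frac1{z+1},$$

where we used $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$. Every charge to $i$ thus raises $z_i+\ln z_i$ by at least one. Put

$$Z=\sum_i(p_i/t_i^\circ+q_it_i^\circ),$$

so that $Z\ge\sum_iz_i$. At termination,

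$$\text{number of charges}\le Z+N\ln\Lambda.\tag5$$

Initially $Z\le N$, because $t^\circ\in X(x)$. Conditional on the past, a draw produces a charge with probability $\Delta c_v(t)$. By (3), its conditional expected contribution to $Z$ is

$$\Delta\sum_i\Big(\frac{k_i}{t_i}\cdot\frac{t_i}{t_i^\circ}+v_it_i\cdot\frac{t_i^\circ}{t_i}\Big)\le\Delta(1+3\varepsilon)c_*.$$

Let $Y$ be the sum of $\Delta c_v(t)$ over all draws. There are at most $n$ draws, and their durations $\Delta$ sum to at most $T\tau$. Taking expectations in (5) gives

$$E\,Y\le T\tau(1+3\varepsilon)c_*+N(1+4\ln x)\le T\tau\big[(1+3\varepsilon)c_*+\varepsilon\hat U\big],\tag6$$

because $N(1+4\ln x)\le\varepsilon\Theta$ and $\Theta=T\tau\hat U$.

We claim that $U'\le e^\varepsilon Y/(T\tau)$ in every run. If Step 4 is reached, then Lemma 3 and the convexity of $c_v$ give

$$U'\le\bar U\le\frac{e^\varepsilon}T\sum_\sigma c_{v^\sigma}(t^\sigma)\le\frac{e^\varepsilon Y}{T\tau}.$$

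If the procedure stops in Step 2, at least $n-T$ draws had $\Delta=1/W$. Each of them contributed at least $1/2$ to $Y$. Hence $Y\ge\Theta=T\tau U'$, which proves the claim.

The lemma now follows from (6), since $e^\varepsilon(1+3\varepsilon)\le1+5\varepsilon$ and $e^\varepsilon\le2$. ∎

The algorithm for **RP** first calibrates the clock at low accuracy and then makes one accurate call. Let $0<\delta\le1/2$ be the permitted failure probability.

**Algorithm ARP($\varepsilon$)**

*STEP 0.* Start with the incumbent $(t^0,2NC)$.

*STEP 1.* Update the incumbent by $\lceil\log_5(8N)\rceil$ successive calls of **IMPROVE**($1/10$), followed by one call of **IMPROVE**($\varepsilon/18$).

*STEP 2.* Carry out Steps 0 and 1 independently $\lceil\log_2(1/\delta)\rceil$ times in all. Return the pair $(t,U)$ with the smallest $U$.

**Theorem 1.** *The output of* **ARP** *always satisfies $c_*\le c(t)\le U$. With probability at least $1-\delta$, it also satisfies $U\le(1+\varepsilon)c_*$.*

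**Proof.** The initial bound is at most $Nc_*$. By Lemma 4, a call of **IMPROVE**($1/10$) has $E\,U'\le\frac32c_*+\frac15\hat U$. After $j$ such calls the expected bound is at most $(15/8+5^{-j}N)c_*$. It is therefore at most $2c_*$ before the last call, and at most $(1+\varepsilon/2)c_*$ after it. Markov's inequality for the nonnegative variable $U-c_*$ shows that each repetition succeeds with probability at least $1/2$. ∎

We turn to power-of-two policies. To compare candidates we need an estimate of their cost. For $t\in X(\Lambda)$, let $v$ be admissible for the weights $\pi_i=(t_i)^{T-1}$, and put $\tilde c(t)=F(t)+e^\varepsilon v\cdot t$. Hölder's inequality gives

$$\frac{\sum_{i\in r}(t_i)^T}{\sum_{i\in r}(t_i)^{T-1}}\ge N^{-1/T}\max_{i\in r}t_i.$$

Together with admissibility and $C\le c(t)/2$, this yields

$$c(t)\le\tilde c(t)\le e^{3\varepsilon}c(t).\tag7$$

For $b,\gamma>0$, let $\theta_m=2^{m+1/2}b$ as before. Define $t^{b,\gamma}$ by $t_i^{b,\gamma}=2^mb$, where $m$ is the smallest integer with $t_i\le\gamma\theta_m$. By (2),

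$$c(t^{b,\gamma})=\frac1{\sqrt2}\sum_m\psi_{\theta_m}(L_{\gamma\theta_m}(t)).\tag8$$

Varying $b$ is Roundy's rounding procedure; see also Teo and Bertsimas (2001). When $b$ is prescribed we vary $\gamma$, because an approximate solution of **RP** may be poor at a few particular thresholds.

**Algorithm AP($\varepsilon$)**

*STEP 0.* Set $\eta:=\varepsilon/10$. Set $\eta':=\eta$ if the base period is free, and $\eta':=\eta^2$ if it is prescribed. Set $J:=\lceil1/\eta'\rceil$.

*STEP 1.* Obtain $t$ from **ARP**($\eta'$). Round each $t_i$ up to an integer power of $2^{1/J}$.

*STEP 2.* If the base period is free, the candidates are $t^{b,1}$ for $b=2^{j/J-1/2}$, $0\le j<J$. If it is prescribed, they are the distinct vectors $t^{T_L,\gamma}$ for $1\le\gamma\le e^\eta$.

*STEP 3.* Return the candidate with the smallest estimate $\tilde c$. Compute these estimates with accuracy $\eta$ and with twice the largest $\Lambda$ used in Step 1.

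Every candidate is within a factor two of the output of **ARP**, so the estimates in Step 3 are defined. There are $O(1/\eta)$ candidates in both cases, since $t^{T_L,\gamma}$ changes only when $\gamma\theta_0$ reaches a power of $2^{1/J}$.

**Theorem 2.** *With probability at least $1-\delta$,* **AP** *returns a power-of-two policy whose cost is at most*

i. *$(1+\varepsilon)c_*/(\sqrt2\ln2)$, if the base period is free;*

ii. *$(1+\varepsilon)c^*$, if the base period $T_L$ is prescribed.*

**Proof.** Assume that **ARP** succeeds. After Step 1 we then have $c(t)\le e^{2\eta'}c_*$.

For part i, let $b=2^{u-1/2}$ with $u$ uniform on $[0,1)$. By (8) and (1), the mean of $c(t^{b,1})$ is $c(t)/(\sqrt2\ln2)$. Rounding $u$ down to a multiple of $1/J$ leaves the sets $L_{\theta_m}(t)$ unchanged, and so multiplies (8) by at most $e^\eta$. Some candidate thus costs at most $e^{3\eta}c_*/(\sqrt2\ln2)$.

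For part ii, put $\chi(\theta)=\psi_\theta(L_\theta(t))-\varphi(\theta)\ge0$. By (1),

$$\int_0^\infty\chi(\theta)\frac{d\theta}\theta=c(t)-c_*\le3\eta^2c_*.$$

For $1\le\gamma\le e^\eta$, the functions $\psi_\theta$ and $\psi_{\gamma\theta}$ agree within a factor $e^\eta$. Hence (8) gives

$$c(t^{T_L,\gamma})\le\frac{e^{2\eta}}{\sqrt2}\sum_m\varphi(\theta_m)+e^\eta\sum_m\chi(\gamma\theta_m).$$

The first term is at most $e^{2\eta}c^*$, by (2). Let $\ln\gamma$ be uniform on $[0,\eta]$. The intervals $[\theta_m,e^\eta\theta_m]$ are disjoint, so the last sum has mean at most $3\eta c_*\le3\eta c^*$. Some candidate thus costs at most $e^{5\eta}c^*$.

In both cases Step 3 loses at most a further factor $e^{3\eta}$, by (7). Finally, $e^{8\eta}\le1+\varepsilon$. ∎

## 3. COMPLEXITY OF THE ALGORITHMS

Two operations remain to be implemented: finding an admissible vector and making a draw. The difficulty in the first is that $1/\pi(r)$ does not factor along the route. The function $e^{-s\pi(r)}$ does, which suggests the following standard approximation. Its proof is in the Appendix.

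**Lemma 5.** *For $0<\underline z\le\bar z$, one can compute $O\big(\ln(1/\varepsilon)\ln(\bar z/(\underline z\varepsilon))\big)$ pairs of positive numbers $(s_\nu,\omega_\nu)$, in constant time per pair, such that*

$$\frac1z\le\sum_\nu\omega_\nu e^{-s_\nu z}\le\frac{1+\varepsilon}z\qquad\text{for all }z\in[\underline z,\bar z].$$

If this lemma were applied to the whole network, the number of terms would depend on the range of the $G_i$. We avoid this by showing that each product needs to consider only that part of a route on which the $G_j$ are comparable to its own.

**Lemma 6.** *Let $\Lambda\ge N/\varepsilon$, and let $\pi=y^\mu$ with $y\in X(\Lambda)$ and $\mu\ge0$. An admissible vector for $\pi$ can be computed deterministically in $O\big((N+A)(1+\mu)\ln\Lambda\,\ln(1/\varepsilon)\big)$ operations.*

**Proof.** Let $B=2N^3\Lambda/\varepsilon$. Assign product $i$ to the *band* $m(i)=\lfloor\log_BG_i\rfloor$, and let

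$$V_m=\{j:|m(j)-m|\le1\}.$$

For $i\in r$, let $r[i]$ be the longest subpath of $r$ that contains $i$ and lies in $V_{m(i)}$. Define

$$w_i=\sum_{r\ni i}H_r\frac{\pi_i}{\pi(r[i])}.$$

Clearly $w\ge a(\pi)$. We first show that

$$w\cdot t\le H(t)+\varepsilon C/2\qquad\text{for all }t\in X(\Lambda).\tag9$$

Call $i$ *exceptional on $r$* if $r$ contains products $l$ and $j$ such that $l$ lies between $i$ and $j$, and $G_j<G_l/B$. The case $l=i$ is allowed. Otherwise call $i$ *regular on $r$*.

Fix such a triple $i,l,j$. By acyclicity, its members appear in the same order on every route that contains them. Write $G_{il}$, $G_{lj}$ and $G_{ilj}$ for the total weight of the routes containing all the indicated products. A route through $l$ consists of an arbitrary path into $l$ and an arbitrary path out of $l$, and its weight is a product of one factor for each. Therefore

$$G_{ilj}=\frac{G_{il}G_{lj}}{G_l}\le\frac{G_iG_j}{G_l}<\frac{G_i}B.$$

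The routes on which $i$ is exceptional thus weigh at most $N^2G_i/B$ in total. Since $G_it_i\le\Lambda C$, all exceptional pairs $(r,i)$ together contribute at most $N^3\Lambda C/B=\varepsilon C/2$ to $w\cdot t$.

Now let $i$ and $j$ both be regular on $r$, and let $l$ lie between them, endpoints included. Regularity of $i$ gives $G_l\ge G_i/B$. Regularity of $j$ gives $G_i\ge G_l/B$. Hence $l\in V_{m(i)}$, and consequently $j\in r[i]$. Thus, for regular $i$, the subpath $r[i]$ contains every regular product of $r$. The fractions $\pi_i/\pi(r[i])$ of the regular products therefore sum to at most one, and these products contribute at most $H_r\max_{i\in r}t_i$. This proves (9).

By (9), any $v$ with $w\le v\le(1+\varepsilon)w$ is admissible. We compute such a vector one band at a time. Fix a nonempty band $m$ and write $V=V_m$. For $s>0$ and $j\in V$, define

$$\xi_j(s)=\tfrac12h_j+\sum_{(l,j)\in A,\ l\notin V}\tfrac12\lambda_{lj}h_l'+\sum_{(l,j)\in A,\ l\in V}\lambda_{lj}e^{-s\pi_l}\xi_l(s),$$

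$$\zeta_j(s)=d_j'+\sum_{(j,l)\in A,\ l\notin V}\lambda_{jl}D_l+\sum_{(j,l)\in A,\ l\in V}\lambda_{jl}e^{-s\pi_l}\zeta_l(s).$$

These are the weighted sums over paths into and out of $j$, respectively. Each path is discounted by $e^{-s\pi_l}$ for every product $l\ne j$ that it visits, moving away from $j$, before it first leaves $V$. Hence, for $i$ in band $m$,

$$\sum_{r\ni i}H_re^{-s\pi(r[i])}=e^{-s\pi_i}\xi_i(s)\zeta_i(s).$$

Apply Lemma 5 with $\underline z=\min_{j\in V}\pi_j$ and $\bar z=N\max_{j\in V}\pi_j$, and set

$$v_i=\pi_i\sum_\nu\omega_\nu e^{-s_\nu\pi_i}\xi_i(s_\nu)\zeta_i(s_\nu).$$

Then $w_i\le v_i\le(1+\varepsilon)w_i$.

Within $V$, the $G_j$ differ by a factor of at most $B^3$, so $\bar z/\underline z\le N(\Lambda^2B^3)^\mu$. Since $B\le\Lambda^5$, there are $O((1+\mu)\ln\Lambda\,\ln(1/\varepsilon))$ values $s_\nu$. For each value, the two recursions scan only $V$ and the arcs incident to it, in topological or reverse topological order. Each product belongs to three of the sets $V_m$. Summing over the bands gives the stated bound, which also covers sorting the products into bands. ∎

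From now on, let $\ell=\ln(N/\varepsilon)$.

**Lemma 7.** *Apart from the computation of admissible vectors,* **IMPROVE**($\varepsilon$) *can be implemented with $O(N\ell^2/\varepsilon)$ oracle calls and other operations.*

**Proof.** Keep the products in a balanced search tree, sorted by $(t_i,i)$. Let *class* $m$ consist of the products with $[t_i]=2^m$. The sum of the greedy vector over this class is

$$\kappa_m=K(\{i:t_i<2^{m+1}\})-K(\{i:t_i<2^m\}).$$

Store the numbers $2^{-m}\kappa_m$, for nonempty classes, and the numbers $v_it_i$ in balanced trees with subtree sums. Their total is $W$.

To make a draw, select the holding charge to $i$ with probability $\Delta v_it_i$, class $m$ with probability $\Delta2^{-m}\kappa_m$, and nothing otherwise. If a class is selected, take a uniform random number between the two values of $K$ that define $\kappa_m$. By binary search, find the shortest initial segment of the list whose setup cost reaches this number. Its last product is $i$ with probability $k_i/\kappa_m$. Accept the setup charge to $i$ with probability $2^m/t_i$. The overall probability of this charge is $\Delta k_i/t_i$, as required. The selection takes $O(\log N)$ calls and operations.

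A charge that moves a product from class $m$ to class $m'$ affects only the classes from $m$ to $m'$. Each is updated with two calls and $O(\log N)$ operations. By (4), there are $O(n+N\ln\Lambda)$ such updates in all.

The averages $t^\sigma$ are accumulated by recording when each $t_i$ last changed. This costs $O(1)$ per draw and $O(N)$ per phase. Rebuilding the tree of the $v_it_i$ also costs $O(N)$ per phase. The lemma follows from $n=O(N\ell/\varepsilon)$ and $T=O(\ell/\varepsilon)$. ∎

**Theorem 3.** *For every instance of the model of Section 1, algorithm* **ARP** *and algorithm* **AP** *with a free base period achieve the guarantees of Theorems 1 and 2 using*

$$O\big(\varepsilon^{-1}N\ell^3\log(1/\delta)\big)\text{ oracle calls and }O\big(\varepsilon^{-2}(N+A)\ell^4\log(1/\delta)\big)\text{ other operations.}$$

*For* **AP** *with a prescribed base period, the same bounds hold with $\varepsilon^2$ in place of $\varepsilon$. The bounds hold in every run, and the implied constants are absolute.*

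**Proof.** The numbers $K_i$, $G_i$ and $C$ require $N$ calls and $O(N+A)$ operations. In phase $\sigma$ of **IMPROVE**, $\pi$ is the $(\sigma-1)$st power of a vector in $X(\Lambda)$, by Lemma 4. Lemma 6 therefore supplies all $T$ admissible vectors in $O((N+A)T^2\ell\ln(1/\varepsilon))$ operations.

With Lemma 7, the last call of **IMPROVE** in a repetition of **ARP** takes $O(N\ell^2/\varepsilon)$ oracle calls and $O((N+A)\ell^4/\varepsilon^2)$ operations. The $O(\log N)$ earlier calls together take $O(N\log^3N)$ oracle calls and $O((N+A)\log^4N)$ operations.

Algorithm **AP** also evaluates $O(1/\varepsilon)$ candidates. Each evaluation takes $N$ calls and $O((N+A)\ell^3/\varepsilon)$ operations, by Lemma 6. ∎

The dependence of the number of oracle calls on $N$ is optimal up to logarithmic factors.

**Theorem 4.** *Let $\rho\ge1$. Suppose that, on every instance with $N$ products and no arcs, a randomized algorithm makes at most $M$ oracle calls and returns $t$ with $c(t)\le\rho c_*$ with probability at least $2/3$. Then $M\ge2N/3-16\rho^2$.*

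**Proof.** Let $Q=N^2$, $G_i=Q^{-i}$ and $K(S)=\max_{i\in S}K_i$. In instance $0$, let $K_i=Q^i$ for all $i$. Instance $j$, for $1\le j\le N$, differs only in that $K_j=Q^{j+1}$. The two instances give the same value $K(S)$ unless $j$ is the largest index in $S$.

In instance $j$ we have $c_*\le2\sum_i(K_iG_i)^{1/2}\le4N$. With $y_i=G_it_i$, a successful output must therefore satisfy $\sum_iy_i\le4\rho N$ and $N^2/y_j\le4\rho N$. A given vector $t$ is thus successful for at most $16\rho^2$ values of $j$.

Fix the random choices of the algorithm. For all but $M$ values of $j$, its run on instance $j$ coincides with its run on instance $0$. It therefore succeeds on at most $M+16\rho^2$ of the instances $1,\dots,N$. Averaging over the random choices gives $2N/3\le M+16\rho^2$. ∎

We also note why an exact version of Theorem 3 would be a result about general submodular minimization. By (2) and the nested minimizers of Lemma 1, an optimal solution of **P** yields a minimizer of every $\psi_{\theta_m}$. Given a submodular function $g$ with $g(\emptyset)=0$, take no arcs, $T_L=1/\sqrt2$, $K(S)=g(S)+\beta|S|$ and $G_i=\beta$, with $\beta$ large. Then $\psi_{\theta_0}=g+\beta N$.

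## 4. BOUNDS FOR SPECIAL COST STRUCTURES

Theorem 3 does not count the time spent inside the oracle. For two principal classes of cost structures considered by Federgruen and Zheng, the total effort is nearly linear as well. We state the bounds for **RP** and for a free base period. For a prescribed base period, replace $\varepsilon$ by $\varepsilon^2$.

### 4.1. Generalized Symmetric Structures of Any Order

Suppose that the monotone submodular function $K$ has the form

$$K(S)=f\Big(\sum_{i\in S}\alpha_i^1,\dots,\sum_{i\in S}\alpha_i^m\Big).$$

Store subtree sums of the $m$ attributes in the search tree of Lemma 7. Moving a product then takes $O(m\log N)$ operations. An oracle call takes $O(m\log N)$ operations and one evaluation of $f$. The algorithms therefore use $\tilde O(N/\varepsilon)$ evaluations of $f$ and

$$\tilde O\big(mN/\varepsilon+(N+A)/\varepsilon^2\big)$$

other operations.

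For the exact solution of **P**, the bounds of Federgruen and Zheng are $O(RN^4)$ when $m=1$, and $O(RN^6\log N)$ when $m=2$ and $f$ is concave. They give no special procedure for $m\ge3$.

### 4.2. The Family Model

Let $\mathcal F$ be a list of nonempty product families with costs $K_E\ge0$, and let

$$K(S)=\sum\{K_E:E\in\mathcal F,\ E\cap S\ne\emptyset\}.$$

Separable costs and the first-order interaction model are special cases. Here $F(t)=\sum_EK_E\max_{i\in E}1/t_i$, so the setup costs can be divided in the same way as the holding costs. No sampling is needed. Let $\Phi=\sum_E|E|$ and $\Lambda=N/\varepsilon$.

**Algorithm FRP($\varepsilon$)**

*STEP 0.* Set $\pi_i:=1$ for all $i$.

*STEP 1.* For $\sigma=1,\dots,T$, do the following. Compute an admissible $v^\sigma$ for $\pi$, and set

$$k_i^\sigma:=\sum_{E\ni i}K_E\frac{1/\pi_i}{\sum_{j\in E}1/\pi_j}.$$

Let $t^\sigma$ be the projection of $(k^\sigma/v^\sigma)^{1/2}$ onto $X(\Lambda)$. Set $\pi:=\pi t^\sigma$.

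*STEP 2.* Return $\bar t=\pi^{1/T}$ and $U=e^\varepsilon T^{-1}\sum_\sigma\sum_i(k_i^\sigma/t_i^\sigma+v_i^\sigma t_i^\sigma)$.

**Theorem 5.** *In the family model, the guarantees of Theorem 1 and of part i of Theorem 2 can be achieved deterministically, in*

$$O\big(\varepsilon^{-1}\Phi\log N+\varepsilon^{-2}(N+A)\ell^4\big)$$

*operations in total. The same holds for part ii with $\varepsilon^2$ in place of $\varepsilon$ in this bound.*

**Proof.** Apply Lemma 3 to the routes with the vectors $t^\sigma$, and to the families with the vectors $1/t^\sigma$. Adding the two inequalities gives $c(\bar t)\le U$.

Each family's cost is divided among its own members, so $k^\sigma\in\mathbf K$. The vector $t^\sigma$ minimizes $\sum_i(k_i^\sigma/t_i+v_i^\sigma t_i)$ over $X(\Lambda)$, and this box contains $t^\circ$. By (3),

$$U\le e^\varepsilon(1+3\varepsilon)c_*\le(1+5\varepsilon)c_*.$$

Thus **FRP**($\varepsilon/5$) can replace **ARP**($\varepsilon$), and the other steps of **AP** are deterministic. Each $k^\sigma$ and each value $F(t)$ takes $O(\Phi)$ operations. Lemma 6 accounts for the remaining work. ∎

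## APPENDIX

**Proof of Lemma 5.** The function $g(u)=\exp(u-e^u)$ is smooth, and it and its derivatives decay rapidly. Its Fourier transform is $\int g(u)e^{-\mathrm iyu}du=\Gamma(1-\mathrm iy)$. This equals $1$ at $y=0$, and for $|y|\ge2\pi$,

$$|\Gamma(1-\mathrm iy)|^2=\frac{\pi y}{\sinh\pi y}\le e^{-2|y|}.$$

Let $\eta=1/\ln(1/\varepsilon)<1$, and let $s_\nu=e^{\nu\eta}$ for integer $\nu$. Note that $g(\ln z+\nu\eta)=s_\nu ze^{-s_\nu z}$. The Poisson summation formula gives, for every $z>0$,

$$\Big|\sum_\nu\eta s_\nu ze^{-s_\nu z}-1\Big|\le2\sum_{j\ge1}e^{-2\pi j/\eta}\le3\varepsilon^6\le\varepsilon/12.$$

Retain only the terms with $\varepsilon/(16\bar z)\le s_\nu\le16/(\varepsilon\underline z)$. For $y>0$ we have $ye^{-y}\le\min\{y,1/y\}$. Hence, for $z\in[\underline z,\bar z]$, each of the two discarded tails is at most

$$\frac\varepsilon{16}\cdot\frac\eta{1-e^{-\eta}}\le\frac\varepsilon8.$$

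The retained sum therefore lies between $1-\varepsilon/3$ and $1+\varepsilon/12$. The weights $\omega_\nu=\eta s_\nu/(1-\varepsilon/3)$ satisfy the required inequalities. The number of retained terms is at most $1+\eta^{-1}\ln\big(256\bar z/(\underline z\varepsilon^2)\big)$. ∎
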